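# When Time-triggering Fails and Event-triggering Succeeds: String Stability of Linear Agents on Unsynchronized Digital Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strings of $N$ identical linear agents that are strictly $\mathcal L_2$ string stable without a network and are implemented on digital platforms with unsynchronized clocks. The outcome depends on the steady-state gain $\kappa$ of the networked channel. If $\kappa=0$, sufficiently fast communication preserves $\mathcal L_2$-contractivity. If $\kappa\neq0$, no sample-based triggering mechanism guarantees both contractivity and tracking. In that case every time-triggered schedule with bounded transmission intervals has a worst-case gain of order at least $d\sqrt N$ when clock offsets are unknown and latencies vary in $[0,d]$. For purely networked strings, an arbitrarily small frequency mismatch between periodic clocks also causes $\sqrt N$ growth, without any latency. We then construct a periodic event-triggering rule with minimum inter-event time $\tau$ whose gain is at most $1+O(\tau)$ for all $N$. It requires a known equilibrium and a sufficiently small $\tau$ that bounds the sum of the sampling interval and the latency.

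## 1. Introduction

Event-triggered control is usually introduced to save communication: a property that fast periodic transmission would deliver is retained with fewer packets. Scheres et al. (2022) develop this idea for nonlinear multi-agent systems with asynchronous sampling and unknown delays. Their framework preserves dissipativity properties without clock synchronization. One application that they name is platooning, where $\mathcal L_p$-contractivity guarantees string stability.

Contractivity has no margin, since an agent that follows its predecessor has gain exactly one at zero frequency. We ask how far the guarantee of Scheres et al. (2022) can be extended in this situation. For strictly $\mathcal L_2$ string stable strings of identical linear agents, the answer depends on the steady-state gain $\kappa$ from the received signal to the output.

1. If $\kappa=0$, sufficiently fast communication preserves contractivity. If $\kappa\ne0$, no sample-based mechanism that preserves tracking can guarantee it (Theorem 1).
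2. If $\kappa\neq0$, every time-triggered mechanism with bounded transmission intervals, however fast, has gain at least $cd\sqrt N$ under unknown clock offsets and latencies in $[0,d]$ (Theorem 2). For purely networked strings, frequency mismatch alone causes $\sqrt N$ growth (Theorem 3). The exponent $1/2$ is exact for first-order agents (Proposition 1).
3. For every $\kappa$, a local event-triggering rule keeps the gain about a known equilibrium close to one for all $N$. The sampling intervals and latencies must lie below a threshold that does not depend on $N$ (Theorem 4).

For these strings, therefore, withholding selected packets achieves what transmitting all of them cannot.

String stability over networks has been analyzed for periodic sampling and constant delays by Öncü et al. (2014), and for event-triggering by Dolk et al. (2017). Both consider cooperative adaptive cruise control, for which $\kappa=0$. Aguilera et al. (2026) obtain string stability in expectation under random delays. The classical impossibility results of Seiler et al. (2004) and Middleton and Braslavsky (2010) concern obstructions that are present without sampling. The classical advantage of event-triggering (Åström and Bernhardsson, 2002) is a constant factor at equal transmission rates. To our knowledge, the separation in items 2 and 3 is new.

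It is well known that holds and varying delays can generate energy (Colgate and Schenkel, 1997; Lozano et al., 2002). Cantoni et al. (2019) give integral quadratic constraints for asynchronous links. The remedies used in teleoperation scale the signal or add damping (Lozano et al., 2002; Hannaford and Ryu, 2002). We use the same energy viewpoint, but change only the transmission times.

## 2. Preliminaries

Signals are real functions on $\mathbb R$ that vanish for $t<0$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathcal L_2$, $\|\cdot\|_1$ for the norm of $\mathcal L_1$, and $*$ for convolution. A transfer function is identified with the operator that it defines.

The symbols $c$ and $C$ denote positive constants that may change from line to line. They depend only on the transfer functions $P$ and $K$ below and, in connection with Theorem 2, on the bound $H$ stated there. They never depend on $N$. The same convention applies to $O(\cdot)$.

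## 3. System setup

### 3.1 String of agents

Agent $\mathcal A_i$, $i=1,\dots,N$, has the scalar output

$$y_i=Py_{i-1}+K\hat y_{i-1}+Fv_i,\qquad F(s)=\frac1{s+1},\tag{1}$$

with $y_0=\hat y_0=0$. Here $v_i$ is a disturbance and $\hat y_{i-1}$ is the estimate of $y_{i-1}$ obtained over the network. The term $Py_{i-1}$ describes physical coupling or continuous sensing. We call the string *purely networked* if $P=0$. Define

$$G:=P+K,\qquad \kappa:=K(0),\qquad e_i:=\hat y_i-y_i,\qquad z_i:=y_i+\dot y_i .$$

The performance output $z_i$ satisfies $\|z_i\|^2=\|y_i\|^2+\|\dot y_i\|^2$. The following assumption holds throughout.

**Assumption 1.** $P$ and $K$ are real-rational, stable and strictly proper. Moreover, $G(0)=1$ and, for some $c_0>0$,

$$|G(\mathrm j\omega)|^2\le1-c_0\frac{\omega^2}{1+\omega^2}\qquad\text{for all }\omega\in\mathbb R.\tag{2}$$

This is what we mean by strict string stability: $|G|$ has a unique and nondegenerate maximum, equal to one, at zero frequency.

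### 3.2 Digital platform

We use the platform model of Scheres et al. (2022). Agent $\mathcal A_i$ has a locally finite set of sampling instants $s_n^i$, and transmits $y_i$ at a subsequence $t_k^i$. The platforms are already running at time zero. Earlier packets carry the value zero and play no role.

Packets arrive in order, each after some latency. Packet $k$ is processed at $a_k^i$, the first sampling instant of $\mathcal A_{i+1}$ at or after its arrival. A zero-order hold gives

$$\hat y_i(t)=y_i(t_k^i),\qquad t\in[a_k^i,a_{k+1}^i).\tag{3}$$

We say that the *age is at most* $\delta$ if, for all $i$ and $t$, $\hat y_i(t)=y_i(t')$ for some $t'\in[t-\delta,t]$. In that case

$$|e_i|\le\mathbf 1_{[0,\delta]}*|\dot y_i|,\qquad\|e_i\|\le\delta\|\dot y_i\|.\tag{4}$$

### 3.3 Triggering rules

A *triggering mechanism* decides at each sampling instant whether to transmit. It is causal and uses only the local clock, the local samples and the packets received.

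A mechanism is *time-triggered* if it uses the local clock only. Agent $\mathcal A_i$ then has a fixed set $\mathcal S_i$ of sampling instants and a fixed set $\mathcal T_i\subseteq\mathcal S_i$ of transmission instants, in local time. The true instants are $\mathcal S_i-\theta_i$ and $\mathcal T_i-\theta_i$, where $\theta_i$ is the unknown clock offset. These schedules may be aperiodic and may differ between agents.

### 3.4 Objective

**Definition 1.** Given a mechanism and a set of admissible clocks and latencies, the *gain* $\Gamma_N$ is the smallest constant such that

$$\|y_n\|\le\Gamma_N\sum_{i=1}^n\|v_i\|$$

for all $n\le N$, all $v_i\in\mathcal L_2$ and all admissible timings. The string is:

- *string stable* if $\sup_N\Gamma_N<\infty$;
- *contractive* if $\|z_{i+1}\|\le\|z_i\|$ whenever $v_{i+1}=0$;
- *tracking* if all $y_i(t)$ tend to one when $v_1$ is the unit step and the other disturbances vanish.

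Since $y_1=Fv_1$, we always have $\Gamma_N\ge1$. Without the network, the string is contractive and tracking, and $\Gamma_N=1$. Our objective is to determine which of these properties a mechanism can retain.

## 4. Limits of emulation

### 4.1 Contractivity

The first result is elementary and identifies the role of $\kappa$. It is proved in Appendix A.

**Theorem 1.**

(i) There is $\delta_0>0$, depending only on $P$ and $K$, such that if the age is at most $\delta\le\delta_0$, then

$$\|z_{i+1}\|\le e^{2\kappa^2\delta^2/c_0}\|z_i\|+\|v_{i+1}\|.$$

In particular, $\Gamma_N\le e^{2\kappa^2\delta^2N/c_0}$, and the string is contractive if $\kappa=0$.

(ii) Let $\kappa\ne0$ and $N\ge2$. Let $\mathcal A_1$ sample at the multiples of some $h>0$, and fix the other clocks and the latencies arbitrarily. Then no triggering mechanism makes the string both tracking and contractive.

### 4.2 Lower bounds for time-triggering

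A loss of contractivity on one link need not accumulate along the string. The next two theorems, proved in Appendix B, show that under time-triggering it does.

**Theorem 2.** Let $\kappa\neq0$ and $d\in(0,1]$. Consider any time-triggered mechanism whose transmission intervals are at most $H$. If all clock offsets and all order-preserving latencies in $[0,d]$ are admissible, then

$$\Gamma_N\ge c\,d\sqrt N\qquad\text{for all }N.$$

The constant $c$ depends on the schedule only through $H$, so faster transmission does not help. Removing the latency does not help either if the clocks run at slightly different rates.

**Theorem 3.** Let $P=0$, $\rho>0$, $h>0$ and $J\in\mathbb N_{>0}$, with $Jh\le1$. Suppose that all latencies are zero and that every agent samples periodically and transmits every $J$-th sample. If all periods in $[h,(1+\rho)h]$ and all offsets are admissible, then

$$\Gamma_N\ge c\sqrt{N\min\{h^2,\rho\}}\qquad\text{for all }N\ge2.$$

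Both proofs follow a wide pulse whose trailing edge is delayed slightly more than its leading edge. Its width, and hence its energy, grows linearly along the string.

**Remark 1.** Theorem 2 limits what the conditions of Scheres et al. (2022) can certify, whatever storage function and supply rate are chosen. Their Conditions 1–4 remain true when their functions $\varsigma_i$ and $\underline H_i$ are replaced by zero. The proof of their Theorem 1 uses the reset term $\varrho_i\ge0$ only through an upper bound, so this term may also be replaced by zero. A triggering variable that starts at zero then stays there, and each agent transmits at the first sampling instant after its minimum inter-event time.

Every gain bound certified by those conditions thus also holds for a time-triggered mechanism. Suppose that $\kappa\ne0$ and, in their notation, $\tau_{\rm MAD}^i\ge\tau$ and $\tau^i_{\max}\le H$, with $\tau\le1$. Taking $d=\tau/2$ and sampling intervals of at most $\tau/2$ shows that any certified bound on $\Gamma_N$ is at least $c\tau\sqrt N$.

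**Remark 2.** Let $\kappa\ne0$. Consider time-triggering with transmission intervals in $[\tau,2\tau]$, sampling intervals of at most $\tau/2$, and $d=\tau/2$. By Theorems 1(i) and 2, the largest $N$ with $\Gamma_N\le2$ is $\Theta(\tau^{-2})$ as $\tau\to0$.

## 5. Event-triggering mechanism design

### 5.1 A rule with two timers

For $\kappa>0$, the widening can be reversed by reporting decreases of $|y_i|$ promptly and increases late. For $\kappa<0$ the roles are exchanged.

Fix $\tau>0$ and an initial transmission time $t_0^i\le0$. For $k\ge0$, let $\bar t_k^i$ be the first sampling instant of $\mathcal A_i$ at or after $t_k^i+\tau$, and set

$$t_{k+1}^i:=\begin{cases}\bar t_k^i,&\text{if }\ \kappa\big(y_i(\bar t_k^i)^2-y_i(t_k^i)^2\big)<0,\\[1mm] \min\{s_n^i:\ s_n^i\ge t_k^i+8\tau\},&\text{otherwise.}\end{cases}\tag{5}$$

The rule uses one comparison per packet. It needs no acknowledgments, time stamps or knowledge of $i$ and $N$. Its inter-event times are at least $\tau$.

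### 5.2 Main result

**Theorem 4.** There is $\tau_0>0$, depending only on $P$ and $K$, with the following property. Let all sampling intervals be at most $h$ and all latencies at most $d$, where $h+d\le\tau\le\tau_0$. Then the string with mechanism (5) is tracking, and

$$\|y_n\|\le\|z_n\|\le(1+C\tau)\sum_{i=1}^n\|v_i\|$$

for all $n$ and all $v_i\in\mathcal L_2$. In particular, $\Gamma_N\le1+C\tau$ for all $N$.

The proof is in Appendix C. By Theorem 1(ii), $\|z_i\|^2$ need not decrease from one agent to the next. We add a term that measures the roughness of $y_i\dot y_i$ and show that the sum does not increase at undisturbed agents.

**Remark 3.** Rule (5) compares distances to the equilibrium $y=0$, which must be known to the agents. Other constant references are still tracked, but Theorem 4 does not bound the gain about them.

## 6. Case study

Consider first cooperative adaptive cruise control (Ploeg et al., 2014), with $y_i$ the desired acceleration. With time headway $h_w$ and spacing loop gain $L$,

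$$K=\frac1{(h_ws+1)(1+L)},\qquad P=LK,\qquad G=\frac1{h_ws+1}.$$

Assumption 1 holds when the spacing loop is stable. Since $L$ has a double pole at the origin, $\kappa=0$. Theorem 1(i) applies, in agreement with Dolk et al. (2017).

Now consider vehicles that match the velocity broadcast by their predecessor:

$$\dot y_i=\hat y_{i-1}-y_i+v_i,\tag{6}$$

where $y_i$ is the deviation from the cruise speed. Here $P=0$, $K=F$ and $\kappa=c_0=1$.

**Proposition 1.** For system (6) the following hold.

(i) Every time-triggered implementation with age at most $\delta$ has $\Gamma_N\le\sqrt{1+2\delta N}$.

(ii) If all clocks have the same period $h$, all samples are transmitted and all latencies are zero, then $\Gamma_N\le1+2h$ for arbitrary offsets.

*Proof.* For a fixed timing the system is linear, so it suffices to consider one disturbance $v_j$.

(i) Sampling, holding and applying $F$ increase neither the supremum norm nor the total variation. Hence the $\mathcal L_\infty$-gain is at most one, and $\|\dot y_i\|_1\le\|\dot y_j\|_1\le2\|v_j\|_1$ for $i\ge j$. By (4), $\|y_{i+1}\|_1\le\|y_i\|_1+2\delta\|v_j\|_1$. The $\mathcal L_1$-gain is therefore at most $1+2\delta N$, and Riesz–Thorin interpolation gives the claim.

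(ii) Each sample is held for exactly $h$ time units. For $i\ge j$, the sample sequence of $y_{i+1}$ is that of $y_i$ convolved with a probability vector, so $\|\hat y_{i+1}\|\le\|\hat y_i\|$. Also $\|y_{i+1}\|\le\|\hat y_i\|$. Finally, (4) with $\delta=2h$ gives $\|\hat y_j\|\le(1+2h)\|v_j\|$. ∎

For fixed parameters, the worst-case gains of (6) are thus as follows.

| Mechanism | Timing | $\Gamma_N$ |
|---|---|---|
| Transmit every sample | Equal periods $h$, zero latency | $\le1+2h$ |
| Transmit every sample | Periods in $[h,(1+\rho)h]$, $h\le1$, zero latency | $\Theta(\sqrt N)$ |
| Any time-triggered schedule with bounded intervals | Unknown offsets, latencies in $[0,d]$, $0<d\le 1$ | $\Theta(\sqrt N)$ |
| Rule (5) | Any timing with $h+d\le\tau\le\tau_0$ | $\le1+C\tau$ |

## 7. Conclusion

For the linear strings of Assumption 1, fast digital communication can guarantee contractivity together with tracking exactly when $\kappa=0$. When $\kappa\ne0$, unknown offsets and varying latencies make every time-triggered implementation with bounded intervals string unstable. A rule with two timers restores string stability about a known equilibrium, under timing requirements that do not depend on the length of the string. Extensions to nonlinear agents and to unknown equilibria remain open.

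## Appendix A. Proof of Theorem 1

Write $D_i:=\|\dot y_i\|^2$. If the age is bounded and all $v_i\in\mathcal L_2$, then (1) and (4) show inductively that all $z_i$ and $e_i$ belong to $\mathcal L_2$.

**Lemma 1.** There is $\delta_0\in(0,1]$ such that, if the age is at most $\delta\le\delta_0$, then

$$\|z_{i+1}-v_{i+1}\|^2\le\|z_i\|^2-\tfrac{c_0}2D_i+\kappa\big(\|\hat y_i\|^2-\|y_i\|^2\big).\tag{7}$$

*Proof.* By (1),

$$z_{i+1}-v_{i+1}=(s+1)Gy_i+(s+1)Ke_i .$$

By (2) and Parseval's identity, the first term has squared norm at most $\|z_i\|^2-c_0D_i$. The second has squared norm at most $C\|e_i\|^2$.

The cross term involves the multiplier $(1+\omega^2)G(\mathrm j\omega)K(-\mathrm j\omega)$. This function is smooth and bounded, and it equals $\kappa$ at $\omega=0$. It therefore differs from $\kappa$ by at most $C|\omega|$, and the cross term is at most $2\kappa\langle y_i,e_i\rangle+C\|\dot y_i\|\|e_i\|$.

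Now substitute $2\langle y_i,e_i\rangle=\|\hat y_i\|^2-\|y_i\|^2-\|e_i\|^2$. By (4), the terms containing $\|e_i\|$ sum to at most $C\delta D_i$. Choose $\delta_0$ with $C\delta_0\le c_0/2$. ∎

**Proof of (i).** By (4),

$$\big|\|\hat y_i\|^2-\|y_i\|^2\big|\le2\delta\|z_i\|\sqrt{D_i}+\delta^2D_i .$$

Decrease $\delta_0$ so that $|\kappa|\delta_0^2\le c_0/4$. The right-hand side of (7) is then at most

$$\|z_i\|^2-\tfrac{c_0}4D_i+2|\kappa|\delta\|z_i\|\sqrt{D_i}\le\big(1+4\kappa^2\delta^2/c_0\big)\|z_i\|^2 .$$

Taking square roots gives (i).

**Proof of (ii).** Suppose that the string is tracking, and let $y_1^*$ and $y_2^*$ be the responses to the unit step. For $t\ge0$ put $b(t):=1-\cos(2\pi t/h)$, and apply the input $v_1=1-\varepsilon(b+\dot b)$.

Then $y_1=y_1^*-\varepsilon b$ has the same samples as $y_1^*$. Hence $\hat y_1$ is unchanged and $y_2=y_2^*-\varepsilon Pb$. Since $P(0)=1-\kappa$, the time average of $y_2$ is $1-\varepsilon+\kappa\varepsilon$. As $y_2$ is bounded, $z_2$ has the same time average. Using the Cauchy–Schwarz inequality and $z_1=v_1$, we obtain

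$$\liminf_{T\to\infty}\frac1T\int_0^T(z_2^2-z_1^2)\,dt\ \ge\ (1-\varepsilon+\kappa\varepsilon)^2-(1-\varepsilon)^2-\frac{\varepsilon^2}2\Big(1+\frac{4\pi^2}{h^2}\Big).$$

The right-hand side is positive for small $\varepsilon$ of the same sign as $\kappa$. Truncate $v_1$ at a sufficiently large time $T$. By causality, the truncated input gives $\|z_2\|>\|z_1\|$. ∎

## Appendix B. Proofs of Theorems 2 and 3

We first describe how a wide pulse passes through the string, to first order in the inverse of its width. We then show that a timing which widens the pulse on average forces a large gain. Finally, we construct such timings.

Let $g_P$, $g_K$ and $g$ be the impulse responses of $P$, $K$ and $G$. They decay exponentially. Put $\mu:=\int tg(t)\,dt$.

**Step I.** *Lags.* Fix a nonzero $\varphi\in C^2(\mathbb R)$ supported in $[-1,1]$. For $m\in\mathbb R$ and $W\ge8$ define

$$f(t):=\varphi\Big(\frac{t-m}W\Big),\qquad\chi(t):=\frac1{1+|t-m|/W},\qquad\ell(t):=\operatorname{sat}\Big(\frac{t-m}W\Big),$$

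where sat is the projection onto $[-1,1]$. We say that $u$ *has lag* $a$ if $a$ is a Borel function with $|a|\le C$ and

$$|u-f+a\dot f|\le CW^{-2}\chi\quad\text{on }\mathbb R.$$

All constants are independent of $m$ and $W$.

**Lemma 2.** Let $u$ and $u'$ have lags $a$ and $a'$.

(a) If $\alpha$ is Borel and $|\alpha|\le C$, then $u(t-\alpha(t))$ has lag $\alpha(t)+a(t-\alpha(t))$.

(b) $Pu+Ku'$ has lag $\mu+g_P*a+g_K*a'$.

(c) A lag may be changed by $O(1/W)$ on $[m-W,m+W]$ and by $O(1)$ elsewhere.

(d) If $|\xi|\le C$ and $0\le\varepsilon\le C$, then $\varphi\big((t-m-\xi)/(W+\varepsilon)\big)$ has lag $\xi+\varepsilon\ell$.

*Proof.* We have $|\dot f|\le C\chi/W$, $|\ddot f|\le C\chi/W^2$ and $\chi(t-\sigma)\le(1+|\sigma|)\chi(t)$. Taylor's formula gives

$$\big|u(t-\sigma)-f(t)+(\sigma+a(t-\sigma))\dot f(t)\big|\le C(1+|\sigma|)^3W^{-2}\chi(t).$$

Setting $\sigma=\alpha(t)$ proves (a). Integrating this expansion against $g_P$, and its analogue for $u'$ against $g_K$, proves (b), since $\int g=1$. Item (c) follows from the support of $\dot f$ and the bound on it.

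The function in (d) and $f$ both vanish outside an interval $|t-m|\le W+C$. On that interval the function equals $f(t-\alpha(t))$, where

$$\alpha(t)=\frac{W\xi+\varepsilon(t-m)}{W+\varepsilon}=\xi+\varepsilon\ell(t)+O(1/W).$$

So (d) follows from (a) and (c). ∎

Since $\ell$ is $1/W$-Lipschitz, we also have, for $|\alpha|\le C$,

$$\ell(t-\alpha(t))=\ell(t)+O(1/W),\qquad g_K*\ell=\kappa\ell+O(1/W).\tag{8}$$

**Step II.** *From widening to gain.* A *block* consists of one or two consecutive undisturbed agents together with their incoming links. Its input is the pair $(y,r)$ formed by the output of the preceding agent and the value that this agent last transmitted. Its output is the corresponding pair for its own last agent. For a fixed timing, a block is a linear causal map on pairs of bounded Borel functions.

Fix $0<\varepsilon\le C$ and $W_0\ge\max\{8,1/\varepsilon\}$. We call a block *widening* if, for all $m$ and all $W\ge W_0$, there are a random admissible timing and numbers $\mu_1,\mu_2\in[-C_0,C_0]$ with the following property. For the input $(f,f(\cdot-b))$ with any $|b|\le2C_0$, the two components of the expected output have lags

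$$\kappa b+\mu_1+\varepsilon\ell\qquad\text{and}\qquad\kappa b+\mu_2+\varepsilon\ell.\tag{9}$$

Here $C_0$ is a fixed constant of the same kind as $C$.

**Lemma 3.** If the string starts with $M$ widening blocks whose timings can be chosen independently, then $\Gamma_N\ge c\sqrt{\varepsilon M/W_0}$.

*Proof.* Set $b_0=0$. Given $(m_{j-1},W_{j-1},b_{j-1})$, give block $j$ the random timing associated with $(m_{j-1},W_{j-1})$, independently of the other blocks. Call the resulting random map $A_j$, and put

$$m_j:=m_{j-1}+\kappa b_{j-1}+\mu_1,\qquad W_j:=W_{j-1}+\varepsilon,\qquad b_j:=\mu_2-\mu_1.$$

These numbers are deterministic and $|b_j|\le2C_0$. Let $f_j$ and $\chi_j$ correspond to $(m_j,W_j)$, and put $X_j:=(f_j,f_j(\cdot-b_j))$. Since $|m_j-m_{j-1}|\le C$, we can choose $m_0$ so large that $X_0,\dots,X_M$ vanish for $t\le0$.

Define $R_0:=X_0$ and $R_j:=X_j-\mathbb E[A_jX_{j-1}]$. By (9) and Lemma 2(d), the two terms of $R_j$ have the same lags relative to $f_{j-1}$. Hence, componentwise,

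$$|R_0|\le C\chi_0,\qquad|R_j|\le CW_{j-1}^{-2}\chi_{j-1}\quad(j\ge1).$$

The constant does not depend on $j$, because each step starts from the exact pair $X_{j-1}$. All $R_j$ vanish for $t\le0$. Linearity, independence and Fubini's theorem give

$$X_M=R_M+\sum_{j=0}^{M-1}\mathbb E\big[A_M\cdots A_{j+1}R_j\big].\tag{10}$$

Feeding a pair $(y,r)$ into a block has the same effect as applying the disturbance $v=(s+1)(Py+K\hat r)$ to its first agent, with all preceding agents at rest. Here $\hat r$ is $r$ subjected to a bounded, time-varying delay. This also covers the first block, whose incoming link is fictitious. If $|y|,|r|\le\gamma\chi$, then $\|v\|\le C\gamma\|\chi\|\le C\gamma\sqrt W$.

Take norms of the first components in (10). Definition 1, Minkowski's inequality and $\Gamma_N\ge1$ yield

$$c\sqrt{W_M}\le\|f_M\|\le C\,\Gamma_N\Big(\sqrt{W_0}+\sum_{j=0}^{M-1}W_j^{-3/2}\Big).$$

The sum is at most $W_0^{-3/2}+2/(\varepsilon\sqrt{W_0})\le3\sqrt{W_0}$. Since $W_M\ge\varepsilon M$, the lemma follows. ∎

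**Step III.** *Proof of Theorem 2.* Each block is a single agent. Define

$$\lambda(t):=\tfrac d2\big(1+\operatorname{sgn}(\kappa)\,\ell(t)\big)\in[0,d].$$

The map $t\mapsto t-\lambda(t)$ is an increasing bijection of $\mathbb R$. Let a packet sent at time $t-\lambda(t)$ on the incoming link arrive at time $t$. These latencies are admissible. The estimate held by the agent is then $r(\sigma-\lambda(\sigma))$, where $\sigma$ is its most recent sampling instant.

Let $\alpha(t)$ and $\bar\alpha(t)$ be the times elapsed at $t$ since the most recent elements of $\mathcal S_i$ and $\mathcal T_i$. Both lie in $[0,H]$, after extending the schedule into the past if necessary. With offset $\theta$, the actual elapsed times are $\alpha(t+\theta)$ and $\bar\alpha(t+\theta)$. Put

$$\psi_1:=g_K*\alpha,\qquad\psi_2(t):=\bar\alpha(t)+\psi_1(t-\bar\alpha(t)).$$

Both functions are bounded by $C$. By Lemma 2 and (8), the two outputs for the input $(f,f(\cdot-b))$ have lags

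$$\mu+\kappa b+\kappa\lambda(t)+\psi_l(t+\theta),\qquad l=1,2.$$

Choose $\theta$ uniformly in $[0,W^2]$. For $|t-m|\le W$,

$$\big|\mathbb E\psi_l(t+\theta)-\mathbb E\psi_l(m+\theta)\big|\le C|t-m|/W^2\le C/W.$$

The remainder bounds in Lemma 2 are uniform in $\theta$, so we may take expectations of the lags. Since $\kappa\lambda=\kappa d/2+|\kappa|d\,\ell/2$, we obtain (9) with

$$\varepsilon=|\kappa|d/2,\qquad\mu_l=\mu+\kappa d/2+\mathbb E\psi_l(m+\theta).$$

The $\mu_l$ are bounded and do not depend on $b$. Lemma 3 with $M=N$ and $W_0=\max\{8,1/\varepsilon\}$ gives $\Gamma_N\ge cd\sqrt N$. ∎

**Step IV.** *Proof of Theorem 3.* Now $K=G$ and $\kappa=1$, and each block consists of two agents. Put $\varepsilon:=h/4$ and $W_0:=\max\{8/h,\,h/\rho\}$. Choose $\theta$ uniformly in $[0,Jh)$. The first and second agent sample at

$$s_n:=\theta+nh\qquad\text{and}\qquad s_n':=s_n+\frac h2+\frac{h(s_n-m)}{4W},$$

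respectively. Both transmit when $J$ divides $n$. The second clock has period $h'=h(1+h/(4W))\le(1+\rho)h$, so this timing is admissible.

Let $\alpha$ be the time since the last sample of the first agent. Let $\bar\alpha$ and $\bar\alpha'$ be the times since the last transmissions of the two agents.

By Lemma 2, the output of the first agent has lag $b+\mu+g*\alpha$. At all instants $s_n$, the function $g*\alpha$ takes a single value $\gamma_1$, which does not depend on $\theta$. The last transmitted value of the first agent therefore has lag $b+\mu+\gamma_1+\bar\alpha$.

Let $|t-m|\le W$ and $t\in[s_n',s_{n+1}')$. Then $|s_n-m|\le W+h'+h/2<2W$, and so $s_n<s_n'<s_{n+1}$. Hence at time $t$ the second agent holds the packet sent at $s_{n'}$, where $n'=J\lfloor n/J\rfloor$. By Lemma 2(a), the lag of its estimate at $t$ is $b+\mu+\gamma_1+t-s_{n'}$. Moreover,

$$t-s_{n'}=(t-s'_{n'})+(s'_{n'}-s_{n'})=\bar\alpha'(t)+\tfrac h2+\varepsilon\ell(t)+O(1/W).$$

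Put $\gamma:=2\mu+\gamma_1+h/2$. Let $\gamma_2$ be the common value of $g*\bar\alpha'$ at the transmission instants of the second agent, which again does not depend on $\theta$. By Lemma 2 and (8), the two outputs of the block have lags

$$b+\gamma+\varepsilon\ell+g*\bar\alpha'\qquad\text{and}\qquad b+\gamma+\varepsilon\ell+\gamma_2+\bar\alpha'.$$

For each $t$, the variable $\bar\alpha'(t)$ is uniform on $[0,Jh')$. Thus (9) holds with $\mu_1=\gamma+Jh'/2$ and $\mu_2=\mu_1+\gamma_2$. These numbers are bounded because $Jh\le1$. Lemma 3 with $M=\lfloor N/2\rfloor$ completes the proof. ∎

## Appendix C. Proof of Theorem 4

Take $10\tau_0\le\delta_0$. Under (5) we have

$$0\le a_k^i-t_k^i\le\tau,\qquad\tau\le\bar t_k^i-t_k^i\le2\tau .$$

The inter-event time lies in $[\tau,2\tau]$ in the first case of (5) and in $[8\tau,9\tau]$ in the second. Hence the age is at most $10\tau$, and Lemma 1 applies. Bounded age also gives tracking: $y_i\to1$ implies $\hat y_i\to1$, and then $y_{i+1}\to G(0)=1$.

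**Step I.** *Candidate storage functional.* Let $q_i:=y_i\dot y_i$. Then $q_i\in\mathcal L_1$ and $\int q_i=0$. Write $\Delta_uq:=q-q(\cdot-u)$ and define

$$B_i:=\|q_i\|_1,\qquad\Omega_i:=\sup_{0\le u\le9\tau}\|\Delta_uq_i\|_1,\qquad U_i:=\|z_i\|^2+176|\kappa|\tau\,\Omega_i .$$

The storage $U_i$ evolves with the agent index, starting from $U_0=0$.

**Step II.** *Properties of the triggering rule.*

**Lemma 4.** For every $i$,

$$\kappa\big(\|\hat y_i\|^2-\|y_i\|^2\big)\le-2|\kappa|\tau B_i+176|\kappa|\tau\,\Omega_i .$$

*Proof.* We omit the index $i$. Let $I_k:=[t_k,t_{k+1})$, and define

$$\beta(\sigma):=a_{k+1}-\sigma\in[0,10\tau]\qquad\text{for }\sigma\in I_k.$$

For $t\in[a_k,a_{k+1})$ we have $\hat y(t)^2-y(t)^2=-2\int_{t_k}^tq$. A point $\sigma\in I_j$ belongs to this range of integration exactly when $\sigma\le t<a_{j+1}$. Fubini's theorem and $\int q=0$ give

$$\|\hat y\|^2-\|y\|^2=-2\int q\beta=-2\int q\,(\beta-3\tau).\tag{11}$$

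The mean of $q$ over $[t_k,\bar t_k]$ is

$$\bar q_k=\frac{y(\bar t_k)^2-y(t_k)^2}{2(\bar t_k-t_k)},$$

and the mean of $\beta$ over $I_k$ is $|I_k|/2+a_{k+1}-t_{k+1}$. By (5), the latter is at most $2\tau$ if $\kappa\bar q_k<0$ and at least $4\tau$ otherwise. In both cases,

$$-\kappa\bar q_k\int_{I_k}(\beta-3\tau)\le-|\kappa|\tau\,|\bar q_k|\,|I_k|.$$

Using $|\beta-3\tau|\le7\tau$ and $|\bar q_k|\ge|q|-|q-\bar q_k|$, we obtain

$$-\kappa\int_{I_k}q\,(\beta-3\tau)\le-|\kappa|\tau\int_{I_k}|q|+8|\kappa|\tau\int_{I_k}|q-\bar q_k|.\tag{12}$$

For $\sigma\in I_k$ and $t\in[t_k,\bar t_k]$ we have $\sigma-t\in[-2\tau,9\tau]$. Since $\bar t_k-t_k\ge\tau$ and $\|\Delta_{-u}q\|_1=\|\Delta_uq\|_1$,

$$\sum_k\int_{I_k}|q-\bar q_k|\le\frac1\tau\int_{-2\tau}^{9\tau}\|\Delta_uq\|_1\,du\le11\,\Omega .$$

Summing (12) over $k$ and substituting in (11) proves the lemma. ∎

**Step III.** *Smoothing by the agents.*

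**Lemma 5.** For every $i\ge0$,

$$\Omega_{i+1}\le C\tau\big(B_i+D_i+\|v_{i+1}\|^2\big)+2\|y_{i+1}\|\,\|v_{i+1}\|.$$

*Proof.* Write $y$, $e$, $y_+$ and $v$ for $y_i$, $e_i$, $y_{i+1}$ and $v_{i+1}$. Then

$$y_+=Gy+Ke+Fv,\qquad\dot y_+=g*\dot y+(sK)e+(sF)v.$$

Since $|G(\mathrm j\omega)-1|\le C|\omega|$, inequality (4) gives

$$\max\{\|y_+-y\|,\ \|\dot y_+\|\}\le C\|\dot y\|+\|v\|.\tag{13}$$

Let $0\le u\le9\tau$. We have

$$\Delta_uq_{i+1}=y_+\,\Delta_u\dot y_++\dot y_+(\cdot-u)\,\Delta_uy_+ .\tag{14}$$

The second term has $\mathcal L_1$-norm at most $u\|\dot y_+\|^2\le C\tau(D_i+\|v\|^2)$.

For the first term, choose $\omega_0>0$ such that $g$, $g_K$ and their derivatives are $O(e^{-\omega_0t})$ on $(0,\infty)$. Define

$$w(t):=\mathbf 1_{[0,19\tau]}(t)+\tau e^{-\omega_0t},\qquad t\ge0,$$

so that $\int_0^\infty(1+t)w(t)\,dt\le C\tau$. Then $|\Delta_ug|\le Cw$. Moreover, $(sK)e=g_K(0^+)e+\dot g_K*e$. By (4), both this signal and its shift by $u$ are bounded in absolute value by $Cw*|\dot y|$. Therefore

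$$|\Delta_u\dot y_+|\le Cw*|\dot y|+|\Delta_u(sF)v|.$$

The last term contributes at most $2\|y_+\|\|v\|$ to the $\mathcal L_1$-norm of (14). For the other term, insert $|y_+(t+\sigma)|\le|y(t)|+|y_+(t+\sigma)-y(t)|$ to get

$$\begin{aligned}\int|y_+|\,(w*|\dot y|)\,dt&=\int_0^\infty w(\sigma)\int|y_+(t+\sigma)|\,|\dot y(t)|\,dt\,d\sigma\\&\le\int_0^\infty w(\sigma)\Big(B_i+\big(\|y_+-y\|+\sigma\|\dot y\|\big)\|\dot y\|\Big)d\sigma .\end{aligned}$$

By (13), this is at most $C\tau(B_i+D_i+\|v\|^2)$. Adding the three contributions proves the lemma. ∎

**Step IV.** *The storage inequality.* Put $\zeta:=\|z_{i+1}-v_{i+1}\|$ and $\nu:=\|v_{i+1}\|$. Lemmas 1 and 4 give

$$\zeta^2\le U_i-\tfrac{c_0}2D_i-2|\kappa|\tau B_i .\tag{15}$$

Since $\|y_{i+1}\|\le\|z_{i+1}\|\le\zeta+\nu$, Lemma 5 gives

$$U_{i+1}\le(\zeta+\nu)^2+C_1|\kappa|\tau^2\big(B_i+D_i+\nu^2\big)+352|\kappa|\tau(\zeta+\nu)\nu,\tag{16}$$

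where $C_1$ depends only on $P$ and $K$.

Decrease $\tau_0$ so that $C_1\tau_0\le2$ and $C_1|\kappa|\tau_0^2\le c_0/2$. The negative terms in (15) then absorb the terms with $B_i$ and $D_i$ in (16). Using also $\zeta\le\sqrt{U_i}$, we obtain

$$U_{i+1}\le U_i+2(1+C\tau)\sqrt{U_i}\,\nu+(1+C\tau)\nu^2\le\big(\sqrt{U_i}+(1+C\tau)\nu\big)^2 .$$

Induction from $U_0=0$ yields

$$\|z_n\|\le\sqrt{U_n}\le(1+C\tau)\sum_{i=1}^n\|v_i\|,$$

which proves Theorem 4. ∎
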